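# Optimal Large Deviation Rates for Quantile Estimation in Read-Once Monotone Simulation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantile of a monotone simulation model with $d$ independent inputs can be estimated with 100% coverage from finitely many runs, but in general exponentially many are needed. We study *read-once* monotone models, in which each input and each intermediate result is used once, by a monotone operation of two arguments. The waiting time of a customer in a $G/G/1$ queue is an example. For sampling plans that choose all inputs before seeing any output, we determine the optimal worst-case error exponent, with constants that depend only on the quantile level. Let $N$ be the number of runs, $c$ the tolerance on the probability scale, $d\ge4$, and $\rho=\min\{1,d^{5/6}N^{-1/3}\}$. When $c$ is below a constant multiple of $\rho$, the best miss probability is $\exp(-\Theta(Nc^2/\rho))$, up to a constant factor. When $c$ is above a larger multiple, it is *zero*. Hence, for small $c$, order $d^{5/2}/c^3$ runs are necessary and sufficient for 100% coverage. The bounds count simulation runs only, and the optimal plans are not explicit. If inputs may be read twice, no bound polynomial in $d$ and $1/c$ holds.

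## 1 Introduction

Quantiles such as Value-at-Risk (VaR), or a high percentile of delay, are usually estimated by simulation. The user of such an estimate needs its *coverage probability*, the probability that the error lies within a given tolerance. Two questions follow. How fast can this probability be made to approach one, and how many runs make it equal to one?

Most of the literature measures performance by asymptotic variance. Examples are Hesterberg and Nelson (1998) for control variates, and Avramidis and Wilson (1998) and Dong and Nakayama (2017) for Latin Hypercube Sampling (LHS). Jin and Fu (2001) used the large deviation rate instead. They also showed that, for monotone models, a product of stratified samples attains 100% coverage with finitely many runs. Their guarantee requires more than $(2d/c)^d$ runs, where $c$ is defined in (1) below. In their queueing example $d$ is about twice the number of customers, so this number is out of reach.

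Monotonicity alone cannot remove the difficulty. Deterministic integration of monotone functions has error of order $N^{-1/d}$ (Papageorgiou 1993), and needs exponentially many evaluations even at fixed accuracy (Hinrichs, Novak and Woźniakowski 2011). The deterministic quantile algorithm of Gu and Rey (2024) for Lipschitz models also has a rate that depends on the dimension. The queue, however, has more structure: it passes one real number from step to step. This paper determines what that structure is worth.

The closest earlier work is in computer science. Meka and Zuckerman (2013) showed that an order-preserving recursion on discrete inputs can be enclosed between two recursions with few states. This gives explicit input sets of quasi-polynomial size and, with a union bound, non-explicit sets of polynomial size. Gopalan et al. (2011) use related rounding to approximate probabilities when the recursion itself is known. Our upper bounds start from this enclosure idea. To our knowledge, the optimal number of runs was not known, either for 100% coverage or as a function of the confidence level.

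To state the results, let $Y=h(U)$, with $U$ uniform on $(0,1)^d$. Let $F$ be the c.d.f. of $Y$ and $\xi_r=\min\{y:F(y)\ge r\}$. Following Jin and Fu, we say that $h$ has *margin* $c$ at tolerance $\varepsilon$ if

$$\min\{F(\xi_r+\varepsilon)-r,\; r-F(\xi_r-\varepsilon)\}\ge c. \tag{1}$$

Consider read-once monotone models with two-argument operations and $d\ge4$, and plans whose inputs do not depend on observed outputs. Let $c$ and $\delta$ be below constants depending on $r$. We prove that the least number of runs giving coverage $1-\delta$ on all such models with margin $c$ has order

$$\min\left\{\frac{\log(1/\delta)}{c^2},\;\; \frac{d^{5/8}\log^{3/4}(1/\delta)}{c^{3/2}},\;\; \frac{d^{5/2}}{c^{3}}\right\}. \tag{2}$$

The case $\delta=0$ is included. The plan is told nothing about the operations, their arrangement, or the input distributions.

In this setting, the contributions are the following:

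- We reduce the cost of *100% coverage* from $(2d/c)^d$ runs to order $d^{5/2}/c^3$. One list of input vectors serves all models at once.

- We give an estimator whose error exponent has order $c^2N^{4/3}/d^{5/6}$ once $N\ge d^{5/2}$. The power of $N$ *does not depend on the dimension*.

- We prove *matching lower bounds* for all plans, including LHS, product designs and randomized quasi-Monte Carlo, combined with any estimator. For small $c$ and $N\le d^{5/2}$, none of them improves the worst-case exponent of independent sampling by more than a constant factor.

Section 2 defines the models and bounds their complexity. Section 3 states the main theorem and proves the 100% coverage statement and the lower bound. Section 4 presents the estimator that attains the optimal exponent. Section 5 treats queues and VaR, and shows what happens when values are reused. Section 6 concludes. Three technical proofs are in the Appendix.

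## 2 Preliminary Results

We write $\mu$ for Lebesgue measure. Unless they are called absolute, positive constants $a,C,a_1,C_1,\dots$ depend only on $r$ and on the arity $m$ defined next. Within proofs, $a$ and $C$ may change from line to line.

### 2.1 Read-Once Monotone Models

**Definition 2.1:** Fix $m\ge2$. The class $\mathcal M_{d,m}$ of *read-once monotone models of arity $m$* consists of the real functions on $(0,1)^d$ computed at the root of a tree of the following kind.

(a) The leaves carry distinct inputs. Some inputs may be unused.

(b) Each internal node, called a *gate*, has between 2 and $m$ children. It applies a function defined at least on the product of their ranges.

(c) In each argument, this function is either nondecreasing throughout or nonincreasing throughout.

A model is a *recursion* if every gate has at most one child that is not a leaf.

No continuity is assumed. Monotone maps of one variable, such as inverse c.d.f.'s, are absorbed into adjacent gates. Each node is monotone in each input, so its value is Lebesgue measurable.

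**Definition 2.2:** A *plan with $N$ runs* consists of random input vectors $U^{(1)},\dots,U^{(N)}$, with any joint law not depending on $h$, and an estimator $\widehat\xi$. The estimator is a possibly randomized function of these vectors and of the outputs $h(U^{(i)})$. The optimal miss probability is

$$p(N,d,c)=\inf_{\text{plans}}\ \sup_{h,\varepsilon}\ P\big[|\widehat\xi-\xi_r|>\varepsilon\big],$$

where the supremum is over $h\in\mathcal M_{d,m}$ and $\varepsilon>0$ satisfying (1).

### 2.2 Rounding

A set is *increasing* if its indicator is nondecreasing in every coordinate. Rounding $n$ independent variables to $K$ values, one at a time, changes the probability of such a set by $O(n/K)$. An uneven grid reduces this to $O(\sqrt n/K)$. Its weights are the discrete form of the classical density that minimizes Fisher information on an interval.

**Lemma 2.1:** Let $Z_1,\dots,Z_n$ be independent with values in $[-\infty,\infty]$, and let $K\ge2$. There are nondecreasing maps $\sigma_i^\pm$, each taking at most $K$ values, such that $\sigma_i^-(z)\le z\le\sigma_i^+(z)$ for all $z$, and for every increasing set $A$,

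$$P[(\sigma_i^+(Z_i))_{i\le n}\in A]-P[(\sigma_i^-(Z_i))_{i\le n}\in A]\le\pi\sqrt n/K .$$

**Proof:** Put $w_j=(2/K)\sin^2(\pi j/K)$ for $1\le j\le K-1$. These weights sum to one. The identity $\sin(x-s)+\sin(x+s)=2\cos s\sin x$ gives

$$\sum_{j=1}^{K-2}\sqrt{w_jw_{j+1}}=\cos(\pi/K).$$

Let $G_i$ be the c.d.f. of $Z_i$. Set $q_{i,0}=-\infty$, $q_{i,K-1}=\infty$, and $q_{i,j}=G_i^{-1}(w_1+\dots+w_j)$ otherwise. Let $\sigma_i^+$ and $\sigma_i^-$ round up and down to this grid.

Write $Z_i=G_i^{-1}(V_i)$ with independent uniform $V_i$. Cut $(0,1)$ into consecutive intervals of lengths $w_j$, and let $J_i$ index the one containing $V_i$. Then

$$q_{i,J_i-1}\le\sigma_i^-(Z_i)\le\sigma_i^+(Z_i)\le q_{i,J_i}.$$

So the difference in question is at most the total variation distance between the laws of $(J_i)_i$ and $(J_i-1)_i$. Their Hellinger affinity is $\cos^n(\pi/K)$. The distance is therefore at most $(1-\cos^{2n}(\pi/K))^{1/2}\le\sqrt n\sin(\pi/K)$. □

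A finite family $\mathcal F$ of measurable sets *$\gamma$-encloses* a class of sets if every $A$ in the class has $A^-,A^+\in\mathcal F$ with $A^-\subset A\subset A^+$ and $\mu(A^+\setminus A^-)\le\gamma$. The inclusions must hold at every point.

**Lemma 2.2:** Let $\mathcal A$ be the class of sets $\{h\le y\}$, with $h\in\mathcal M_{d,m}$ and $y\in\mathbb R$. Let $\mathcal D=\{A\setminus A':A,A'\in\mathcal A\}$. For $0<\gamma\le1$, each of these classes is $\gamma$-enclosed by a family with

$$\log|\mathcal F|\le Cd^{(m+3)/2}\gamma^{-m}.$$

**Proof:** Fix $h$ and $y$. Working down from the root, negate the value of every child in which its parent is nonincreasing, and replace a negated input $-u_i$ by $1-u_i$. All gates are now nondecreasing. Extend each gate to all extended real arguments by taking its supremum over the dominated points of its domain, with $\sup\emptyset=-\infty$.

Suppose that $n$ nodes have disjoint subtrees. Their values are independent of each other and of the remaining inputs. Given the remaining inputs, $\{h>y\}$ is an increasing event in these values. Inserting the maps $\sigma_i^+$ of Lemma 2.1 after these nodes thus enlarges $\{h>y\}$, by volume at most $\pi\sqrt n/K$. The new model is again monotone, so the operation can be repeated.

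As in Sleator and Tarjan (1983), call one child of each gate with the most leaves *heavy*, and call the others *light*. The parent of a light node has at least twice as many leaves as that node. Hence the light nodes whose number of leaves lies in $[2^i,2^{i+1})$ have disjoint subtrees, and there are at most $d/2^i$ of them.

For each $i$, round this group of light nodes to $K_1=\lceil44\sqrt d/\gamma\rceil$ values. Round the fewer than $d$ heavy nodes one at a time, to $K_2=\lceil44d/\gamma\rceil$ values. The total gain in volume is at most

$$\sum_{i\ge0}\frac{\pi\sqrt{d/2^i}}{K_1}+\frac{\pi d}{K_2}\le\frac\gamma2 .$$

Rounding down instead gives a subset of $\{h>y\}$ and loses at most $\gamma/2$. Taking complements encloses $\{h\le y\}$.

It remains to count the rounded sets. There are at most $\exp(Cd\log(2d))$ choices of tree, leaf labels, reflections and heavy children. Each leaf is uniform and is rounded once, so its grid does not depend on $h$. Represent every rounded value by its grid index, and the root by the indicator that it exceeds $y$.

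For each of the at most $K_1^{m-1}$ settings of its light children, a gate is now a nondecreasing map between two chains of at most $K_2$ elements. There are at most $4^{K_2}$ such maps. Hence

$$\log|\mathcal F|\le Cd\log(2d)+dK_1^{m-1}K_2\log4\le Cd^{(m+3)/2}\gamma^{-m}.$$

For $\mathcal D$, enclose $A$ and $A'$ within $\gamma/2$, and use $A^-\setminus A'^{+}\subset A\setminus A'\subset A^+\setminus A'^{-}$. □

### 2.3 An Auxiliary Result from Empirical Process Theory

The next lemma is a standard chaining bound. See Dudley (1982) for classes of this size, and Heinrich et al. (2001) for the use of such bounds to show that good point sets exist.

**Lemma 2.3:** Let $m\ge2$, $D\ge1$ and $0<c<1$. Suppose that, for each $\gamma\in(0,1]$, a class $\mathcal C$ is $\gamma$-enclosed by at most $\exp(D\gamma^{-m})$ sets. Let $P_N$ be the empirical measure of $N\ge CDc^{-(m+1)}$ independent uniform points. With probability at least $1-e^{-Nc^2/2}$,

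$$\sup_{A\in\mathcal C}|P_N(A)-\mu(A)|<c .$$

**Proof:** See Appendix.

## 3 Large Deviation Results for Quantiles

Define

$$\rho=\min\Big\{1,\ \big(d^{(m+3)/2}/N\big)^{1/(m+1)}\Big\}.$$

For $m=2$, this is $\min\{1,d^{5/6}N^{-1/3}\}$.

**Theorem 3.1:** Fix $m\ge2$ and $r\in(0,1)$. There are constants $0<a<1<C$ such that the following hold for all $d\ge m+2$, $N\ge1$ and $c\in(0,1)$ with $c\le\min\{r,1-r\}$.

(a) If $c\ge C\rho$, then $p(N,d,c)=0$.

(b) In all cases, $p(N,d,c)\le2\exp(-aNc^2/\rho)$.

(c) If $c\le a\rho$, then $p(N,d,c)\ge a\exp(-CNc^2/\rho)$. This holds even for recursions with a continuous output distribution.

No model has a margin larger than $\min\{r,1-r\}$, so that restriction loses nothing. We prove (a) and (c) here, and (b) in Section 4.

### 3.1 One Hundred Percent Coverage

**Proof of Theorem 3.1(a):** The hypothesis gives $\rho<1$ and $N\ge C^{m+1}d^{(m+3)/2}c^{-(m+1)}$. Draw $N$ independent uniform input vectors, and let $F_N$ be the empirical c.d.f. of the outputs. By Lemmas 2.2 and 2.3, with probability at least $1-e^{-Nc^2/2}$,

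$$|F_N(y)-F(y)|<c\quad\text{for all }h\in\mathcal M_{d,m}\text{ and all }y. \tag{3}$$

Fix one list of vectors satisfying (3), and take $\widehat\xi=\min\{y:F_N(y)\ge r\}$. Under (1),

$$F_N(\xi_r-\varepsilon)<r<F_N(\xi_r+\varepsilon).$$

Hence $\xi_r-\varepsilon<\widehat\xi\le\xi_r+\varepsilon$. □

### 3.2 A Lower Bound for Every Plan

We follow the classical strategy of hiding many small changes from the sample (see Kunsch and Rudolf 2019). The difficulty is that the changes must keep the model a monotone recursion, and one run passes through order $d$ stages at which it might detect them. We place the changes in a system of coalescing random walks, which soon forgets most of them. Such walks, their backward duals and their branching versions are familiar from the Brownian net of Sun and Swart (2008).

**Blocks.** Let $T$ and $K$ be positive integers with $T(m+1)<d$. Group the first $T(m+1)$ inputs into blocks $v_1,\dots,v_T\in(0,1)^{m+1}$.

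Halve the first two coordinates of the block cube. Let $Q$, $Q'$ and $Q''$ be the boxes in which, respectively, only the first, only the second, or both of these coordinates are at least $1/2$. Cut each of $Q$ and $Q'$ into $K^{m+1}$ congruent cells, which include their lower faces and are indexed by $\{0,\dots,K-1\}^{m+1}$. Let $\ell(v)$ be the sum of the indices of the cell containing $v$. For an integer $\theta$, put

$$B_\theta=Q''\cup\{v\in Q:\ell(v)>\theta\}\cup\{v\in Q':\ell(v)\ge(m+1)(K-1)-\theta\}.$$

Reflecting the indices shows that $\mu(B_\theta)=1/2$ for every $\theta$.

Call the cells of $Q$ with $\ell=\theta$ *free*. There are at most $K^m$ of them, each of volume $1/(4K^{m+1})$. The union of $B_\theta$ with any collection of its free cells is an increasing set.

**The walk.** Attach to each *site* $(t,x)\in\{1,\dots,T\}\times\mathbb Z$ an independent value $\theta_{t,x}$, uniform on the integers in $[-(m+1)K,\,2(m+1)K)$. Put $\eta=1/(3(m+1)K)$. For each fixed $v\in Q$,

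$$\tfrac13\le P[v\in B_{\theta_{t,x}}]\le\tfrac23,\qquad P[v\text{ lies in a free cell at }(t,x)]=\eta. \tag{4}$$

Let $R=\lfloor\sqrt T/10\rfloor$. Independently, let $y$ be uniform on the $2R+1$ integers within $R$ of $\lfloor(T-1)/2\rfloor$. We call $(\theta,y)$ the *environment*.

Free cells at different sites are regarded as different. For a set $S$ of free cells, let $B^S_{t,x}$ be the union of $B_{\theta_{t,x}}$ and the cells of $S$ at $(t,x)$. Let $I_t^S(x)$ be the indicator of $v_t\in B^S_{t,x}$. Define

$$X_0^S=0,\qquad X_t^S=X_{t-1}^S+I_t^S(X_{t-1}^S),\qquad A(S)=\{X_T^S>y\}.$$

This walk is a recursion of arity $m$. To see this, write $v_t=(z_1,\dots,z_{m+1})$. Let $\psi$ be the length of the section of $B^S_{t,x}$ above $(z_1,\dots,z_m)$. One step from $x$ is computed by three gates,

$$x\ \longmapsto\ x+z_1/2\ \longmapsto\ x+\psi/2\ \longmapsto\ x+\mathbf 1\{z_{m+1}\ge1-\psi\}.$$

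They read $z_1$, then $z_2,\dots,z_m$, then $z_{m+1}$. Each is nondecreasing in every argument, because $\psi$ is nondecreasing in $z_1,\dots,z_m$ and distinct values of $x$ differ by at least one.

Define also a backward path by

$$\tau_T^S=y,\qquad\tau_{t-1}^S=\tau_t^S-I_t^S(\tau_t^S).$$

Checking the cases $x<\tau_t^S$, $x=\tau_t^S$ and $x>\tau_t^S$ shows that $x+I_t^S(x)\le\tau_t^S$ exactly when $x\le\tau_{t-1}^S$. So a walk at $x$ at time $t$ ends above $y$ exactly when $x>\tau_t^S$. It follows that, for a free cell $e\notin S$ at $(t,x)$,

$$A(S)\subset A(S\cup\{e\}),\qquad A(S\cup\{e\})\setminus A(S)=\{X_{t-1}^S=x,\ v_t\in e,\ \tau_t^S=x\}. \tag{5}$$

Call $(t,x)$ *central* if $\min\{t,T-t+1\}\ge T/4$ and $|x-\lfloor(t-1)/2\rfloor|\le R$. The number $n_c$ of central sites is at least $(T/2)(2R+1)\ge T^{3/2}/20$. Call a free cell $e$ *relevant* to an input vector $u$ if $u\in A(S\cup\{e\})\setminus A(S)$ for some $S$.

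The proof rests on two lemmas. The first says that every central free cell affects the output distribution. The second says that a fixed run depends on very few free cells. In both, $K_0$ is a sufficiently large absolute constant.

**Lemma 3.1:** Let $K\ge K_0\sqrt T$. There is an absolute constant $a_1>0$ such that, for every environment, every $S$, and every free cell $e\notin S$ at a central site,

$$\mu(A(S\cup\{e\}))-\mu(A(S))\ge w:=\frac{a_1}{TK^{m+1}} .$$

**Lemma 3.2:** Let $K\ge K_0\sqrt T$. For every fixed input vector $u$, the expected number of free cells relevant to $u$ is at most $40\eta\sqrt T$.

**Proofs:** See Appendix.

**Proof of Theorem 3.1(c):** For a large constant $C_0$, take

$$T=\min\Big\{\Big\lfloor\frac{d-1}{m+1}\Big\rfloor,\ \big\lfloor N^{2/(m+3)}\big\rfloor\Big\},\qquad K=\big\lceil C_0(N/T)^{1/(m+1)}\big\rceil .$$

Since $N\ge T^{(m+3)/2}$, we have $K\ge C_0\sqrt T$, so both lemmas apply. Moreover,

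$$1600N\le TK^{m+1}\le CN,\qquad \sqrt T/K\ge a\rho. \tag{6}$$

Put $\beta=\min\{r,1-r\}/2$, and consider the recursions

$$h_S(u)=u_d+\beta\,\mathbf 1_{A(S)}(u).$$

Their c.d.f.'s are continuous, and $F(z)=z-\beta\mu(A(S))$ on $[\beta,1]$. Thus

$$\xi_r=r+\beta\mu(A(S)), \tag{7}$$

and (1) holds with $\varepsilon=c$ whenever $c\le\beta$.

Fix a plan. Independently of it, draw the environment, and put each central free cell in $S$ by a fair coin toss. It suffices to bound the miss probability averaged over this random model.

Call a central free cell *hidden* if it is relevant to none of the $N$ input vectors of the plan. Whether a cell is hidden does not depend on the coin tosses. Let $H$ be the number of hidden cells, and put $M=n_cK^m$, so that $H\le M$. By (4), Lemma 3.2 and (6),

$$E[H]\ge\eta K^{m+1}n_c-40N\eta\sqrt T\ge\tfrac12\eta K^{m+1}n_c=\frac{M}{6(m+1)} .$$

Consequently, with probability at least $1/(12(m+1))$,

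$$H\ge\frac{M}{12(m+1)}\ge\frac{T^{3/2}K^m}{240(m+1)}. \tag{8}$$

Condition on the environment, on all the randomness of the plan, and on the tosses for the cells that are not hidden. Suppose that (8) holds. Adding or removing a hidden cell never changes an observed output, so $\widehat\xi$ is now fixed. The hidden part of $S$ is still a uniformly random subset of an $H$-element set.

By (7) and Lemma 3.1, each added hidden cell raises $\xi_r$ by at least $\beta w$. Put $k=\lfloor2c/(\beta w)\rfloor+1$. The subsets for which $|\widehat\xi-\xi_r|\le c$ then contain no chain of $k+1$ distinct sets. By a theorem of Erdős (1945), a family with this property has size at most the sum of the $k$ largest coefficients $\binom Hj$. The conditional miss probability is therefore at least

$$P[\mathrm{Bin}(H,\tfrac12)\ge H/2+k]\ge a\exp(-Ck^2/H).$$

The last inequality is the usual consequence of Stirling's formula, valid for $1\le k\le H/4$.

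To check this range, note that (8) gives $H\ge8$ when $C_0$ is large. Also, by (6) and (8),

$$\frac{2c}{\beta wH}\le\frac{CcK}{\sqrt T}\le\frac{Cc}{\rho},$$

which is at most $1/8$ when $c/\rho$ is small enough. Hence $k\le H/4$. Finally,

$$\frac{k^2}{H}\le C\big(1+c^2\sqrt T\,K^{m+2}\big)=C\Big(1+c^2\,TK^{m+1}\frac{K}{\sqrt T}\Big)\le C\Big(1+\frac{Nc^2}{\rho}\Big).$$

Multiplying by the probability of (8) completes the proof. □

## 4 New Quantile Estimator

We now attain the exponent of the lower bound. Half of the runs fit a surrogate model, and the other half use it as a control variate. Surrogate controls for quantiles appear in Cannamela, Garnier and Iooss (2008), and the same division of effort gives optimal confidence for smooth integrands in Kunsch and Rudolf (2019). Here the surrogate is accurate with certainty, for every model in the class.

Let $N\ge2$. There is a fixed list of $\lfloor N/2\rfloor$ input vectors such that any $h,g\in\mathcal M_{d,m}$ that agree on the list satisfy

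$$\mu(\{h\le y\}\,\triangle\,\{g\le y\})\le C_1\rho\quad\text{for all }y. \tag{9}$$

This is trivial if $C_1\rho\ge1$. Otherwise, apply Lemmas 2.2 and 2.3 to $\mathcal D$, with $C_1\rho/2$ in place of $c$. Neither of the two set differences contains a point of the resulting list, so each has volume below $C_1\rho/2$.

The estimator is computed as follows.

**Step 1**: Run $h$ on this list. Select any $g\in\mathcal M_{d,m}$ that reproduces the observed outputs. Such a model exists, since $h$ is one.

**Step 2**: Let $q$ be the $r$-th quantile of $g(U)$. Select a set $B$ with $\{g<q\}\subset B\subset\{g\le q\}$ and $\mu(B)=r$.

**Step 3**: Run $h$ on $n=\lceil N/2\rceil$ independent uniform vectors. If $k$ of them lie in $B$, report the $k$-th smallest of these $n$ outputs, or $-\infty$ if $k=0$.

All $N$ input vectors can be generated in advance, so this is a plan in the sense of Definition 2.2.

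**Proof of Theorem 3.1(b):** The case $N=1$ is trivial if $a\le\log2$. By part (a), we may assume $c\le C\rho$.

For a fixed $h$, the set $B$ is not random. For each $y$, one of $B$ and $\{g\le y\}$ contains the other. Writing $x=|F(y)-r|$, we obtain from (9)

$$\mu(\{h\le y\}\triangle B)\le C_1\rho+|\mu(g\le y)-r|\le2C_1\rho+x .$$

Let $Z_i$ be the value of $\mathbf 1\{h\le y\}-\mathbf 1_B$ at the $i$-th vector of Step 3. These variables are i.i.d. and bounded by one in absolute value. They have mean $F(y)-r$ and variance at most $2C_1\rho+x$. Moreover, $\widehat\xi\le y$ exactly when $\sum_iZ_i\ge0$.

A miss therefore implies that $\sum_iZ_i\ge0$ at $y=\xi_r-\varepsilon$, or that $\sum_iZ_i<0$ at $y=\xi_r+\varepsilon$. In each case the average of the $Z_i$ deviates from its mean, in a specified direction, by at least $x$, and $x\ge c$ by (1). Bernstein's inequality bounds each of the two probabilities by

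$$\exp\Big(-\frac{nx^2}{2(2C_1\rho+x)+4x/3}\Big)\le\exp\Big(-\frac{nc^2}{4C_1\rho+4c}\Big)\le\exp(-aNc^2/\rho).\qquad\square$$

**Corollary 4.1:** Let $m=2$ and $d\ge4$. There are $c_0,\delta_0>0$, depending only on $r$, with the following property. For $0<c\le c_0$ and $0\le\delta\le\delta_0$, the least $N$ with $p(N,d,c)\le\delta$ is within constant factors of (2).

**Proof:** We have $Nc^2/\rho=c^2\max\{N,\,N^{4/3}d^{-5/6}\}$. This reaches $\log(1/\delta)$ when $N$ reaches the smaller of the first two terms of (2). Also, $\rho$ falls to $c$ when $N$ reaches the third term. So a large multiple of (2) suffices, by Theorem 3.1(a) and (b).

Conversely, take $c_0\le a$ and $\delta_0<a^2$, and let $N$ be at most a small multiple of (2). Then $c\le a\rho$. Part (c) gives $p>0$, and for $\delta>0$ it gives $p\ge a\sqrt\delta>\delta$. □

## 5 Application: Queues and Value-at-Risk

**Example:** $G/G/1$ Queue

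Let the interarrival times $a_k$ and service times $s_k$ be independent and generated by inversion. The waiting time studied by Jin and Fu (2001), which includes service, satisfies

$$W_1=s_1,\qquad W_k=(W_{k-1}-a_k)^++s_k .$$

Each customer adds two gates, so $W_n\in\mathcal M_{2n-1,2}$. One list of $O(n^{5/2}/c^3)$ input vectors therefore gives 100% coverage for every quantile of $W_n$ with margin $c$. The same list works for all distributions, including heavy-tailed, discrete and time-varying ones. □

**Example:** Reusing a Scenario File for VaR

With independent positive returns $R_t$, the sum of the prices along a path is

$$S_0R_1\big(1+R_2(1+\cdots(1+R_d))\big).$$

The running maximum has the same form, with maxima in place of sums. Monotone payoffs of either quantity belong to $\mathcal M_{d,2}$. So do portfolios of long and short positions of this kind on disjoint sets of risk factors.

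Suppose that one file of independent scenarios is used for all such portfolios. Statement (3) holds simultaneously over the class. It therefore remains valid for a portfolio chosen *after* inspecting the file, for instance by minimizing simulated VaR. □

The read-once condition cannot simply be dropped. A monotone function of two weighted sums of the same inputs is already intractable.

**Proposition 5.1:** Let $n\le d$ be a positive even integer, $r=1/2$, $\varepsilon=1/3$ and $c\le1/(6\sqrt n)$. With $b_i=\mathbf 1\{u_i\ge1/2\}$, put

$$V^\pm=\sum_{i=1}^n b_i(1\pm2^{-i-2}).$$

Suppose that an algorithm has 100% coverage on all models $g(V^+,V^-)$ with $g$ nondecreasing and margin $c$. Then it needs at least $2^n/(6\sqrt n)$ runs in the worst case, even if it chooses inputs adaptively.

**Proof:** Let $s=\sum_ib_i$. If $V^\pm(b)\le V^\pm(b')$ for both signs, then $s\le s'$, and equality forces $b=b'$. Consider the Boolean functions of $b$ that equal 0 for $s<n/2$ and 1 for $s>n/2$. Whatever its values on the middle layer $s=n/2$, each is a nondecreasing function of $(V^+,V^-)$. There are finitely many of them, so we may fix random choices for which the algorithm succeeds on all those with margin $c$.

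The middle layer has probability $\nu\ge1/\sqrt{2n}$, so $\nu/4\ge1/(6\sqrt n)\ge c$. Run the algorithm on the function that vanishes on this layer. With fewer than $2^n/(6\sqrt n)$ runs, it visits less than a quarter of the layer. Changing all unvisited values on the layer to 1 gives a second function with the same observed outputs.

The first function has $F(0)=1/2+\nu/2$ and median 0. The second has $F(0)\le1/2-\nu/4$ and median 1. Both have margin $c$, so the algorithm fails on one of them. □

The average waiting time in the queue also reuses values, and is not covered by Theorem 3.1. For bounded averages, an additional tolerance on the output scale restores a polynomial bound. We do not claim that this bound is sharp.

**Proposition 5.2:** Consider the models

$$X_t=\varphi_t(X_{t-1},u_t),\qquad Y=\frac1d\sum_{t=1}^dg_t(X_t).$$

Here $X_0$ is fixed, $\varphi_t$ is nondecreasing in the state and monotone in a fixed direction in $u_t$, and $g_t$ is nondecreasing with values in $[0,1]$. Let $L\ge2$ be an integer and $0<c<1$. Draw $N\ge Cd^{7/2}L\log L/c^3$ independent uniform input vectors. With probability at least $1-e^{-Nc^2/2}$, all such models satisfy

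$$F(y-1/L)-c<F_N(y)<F(y+1/L)+c\quad\text{for all }y.$$

**Proof:** Replacing $g_t$ by $\lfloor Lg_t\rfloor/L$ lowers $Y$ by at most $1/L$. It suffices to prove $|F_N-F|<c$ for the modified models. Their partial sums, multiplied by $L$, form a counter in $\{0,\dots,dL\}$.

Take $K_1,K_2$ as in Lemma 2.2. After reflecting inputs as needed, round all of them together to $K_1$ values. Then, for $t=1,\dots,d$ in turn, round $X_t$ to $K_2$ values after the counter has been updated. For this, apply Lemma 2.1 with $n=1$ to the conditional law of $X_t$ given the counter, or to any law if that counter value has probability zero. The later states have not yet been rounded, so the output is still nondecreasing in $X_t$. Rounding up and rounding down thus enclose $\{Y\le y\}$ within $\gamma$.

Fix a time, an old counter value and an input index. The rounded step maps $K_2$ state indices to pairs (counter increment, new state index), and is nondecreasing in lexicographic order. There are at most $\binom{(L+2)K_2}{K_2}\le(e(L+2))^{K_2}$ such maps. The logarithm of the number of rounded sets is therefore at most

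$$C\,d\,(dL+1)K_1K_2\log L\le Cd^{7/2}L(\log L)\gamma^{-2}.$$

Lemma 2.3 with $m=2$ completes the proof. □

After rescaling, this covers the average waiting time when service times are bounded.

## 6 Conclusions

For read-once monotone models with two-argument operations, non-adaptive inputs and a small margin $c$, the best attainable coverage has three regimes. Up to order $d^{5/2}$ runs, independent sampling has the optimal error exponent within a constant factor. Beyond that, the optimal exponent has order $c^2N^{4/3}/d^{5/6}$. At order $d^{5/2}/c^3$ runs, the miss probability can be made zero.

Two questions remain open. The first is computational. A random list satisfies (3) with high probability, but we have no efficient way to construct or certify one, or to fit the surrogate of Section 4. The second is the optimal exponent when inputs may depend on earlier outputs, a case that Theorem 3.1(c) does not cover.

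## 7 Appendix

**Proof of Lemma 2.3:** Put $\gamma_j=2^{-j}$, and let $J$ be the least integer with $\gamma_J\le c/4$. For $A\in\mathcal C$ and $1\le j\le J$, choose enclosing sets $A_j^\pm$ at accuracy $\gamma_j$. Let $A_0^+$ be the cube and $A_0^-$ the empty set. Let $\Gamma$ be the largest of the finitely many values $|(P_N-\mu)(A_J^\pm)|$. The supremum in the lemma is at most $\Gamma+c/4$.

We use the following maximal inequality (van der Vaart 1998, Lemma 19.33). If $\mathcal G$ is a finite class with $|f|\le1$ and $\int f^2d\mu\le v$ for all $f\in\mathcal G$, then

$$E\max_{f\in\mathcal G}|(P_N-\mu)f|\le C\Big(\sqrt{v\log(1+|\mathcal G|)/N}+\log(1+|\mathcal G|)/N\Big).$$

Apply it to the differences $\mathbf 1_{A_j^\pm}-\mathbf 1_{A_{j-1}^\pm}$. There are at most $2\exp(2D\gamma_j^{-m})$ of them, and we may take $v=3\gamma_j$. Since $m\ge2$, the resulting terms grow geometrically in $j$. Summing,

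$$E[\Gamma]\le C\Big(\sqrt{Dc^{1-m}/N}+Dc^{-m}/N\Big)\le c/4 .$$

Changing one point changes $\Gamma$ by at most $1/N$. The bounded differences inequality gives $P[\Gamma\ge3c/4]\le e^{-Nc^2/2}$. □

**Proof of Lemma 3.1:** Let $b_k$ be the mass function of $\mathrm{Bin}(k,\frac12)$, so that $\|b_k\|_\infty\le(k+1)^{-1/2}$. There is an absolute constant $a_0\in(0,1)$ such that, at every central site,

$$b_{t-1}(x)\ge a_0/\sqrt T,\qquad b_{T-t}(y-x)\ge a_0/\sqrt T. \tag{10}$$

Indeed, if $T<100$, then $R=0$ and both arguments are modes. If $T\ge100$, then each index $k\in\{t-1,T-t\}$ is at least $0.24T$, and each argument is within $2R+\frac12\le\sqrt k$ of $k/2$. Stirling's formula then gives (10).

Fix the environment and $S$, and let the inputs be uniform. Then $X^S$ is a Markov chain. At site $(t,x)$ it steps up with probability $\frac12+\kappa_t(x)$, where $0\le\kappa_t\le1/(4K)$. Let $f_t$ be its mass function at time $t$, and write $\nabla g(x)=g(x-1)-g(x)$. Then $f_t=b_1*f_{t-1}+\nabla(\kappa_tf_{t-1})$, and hence

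$$f_t=b_t+\sum_{s=1}^t(\nabla b_{t-s})*(\kappa_sf_{s-1}).$$

By unimodality, $\|\nabla b_k\|_1\le2(k+1)^{-1/2}$. If $\|f_{s-1}\|_\infty\le2s^{-1/2}$ for all $s\le t$, it follows that

$$\|f_t-b_t\|_\infty\le\frac1K\sum_{s=1}^t\frac1{\sqrt{s(t-s+1)}}\le\frac\pi K\le\frac{a_0}{2\sqrt T}, \tag{11}$$

provided that $K_0\ge2\pi/a_0$. For $t<T$, this gives $\|f_t\|_\infty\le2(t+1)^{-1/2}$. So (11) holds for all $t<T$, by induction.

The process $k\mapsto y-\tau^S_{T-k}$ is a Markov chain of the same kind, so it also satisfies (11). With (10), both $P[X_{t-1}^S=x]$ and $P[\tau_t^S=x]$ are at least $a_0/(2\sqrt T)$.

The three events in (5) depend on the blocks before, at and after $t$, respectively, so they are independent. Their intersection has volume at least $a_0^2/(16TK^{m+1})$. □

**Proof of Lemma 3.2:** Fix $u$. All probabilities now refer to the environment. Call a time $t$ *active* if $v_t\in Q$.

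Let $I_t^-(x)$ and $I_t^+(x)$ be the values of $I_t^S(x)$ when $S$ contains no free cell and every free cell, respectively. These pairs are independent over sites, and their law does not depend on $x$. By (4), at an active time $E[I_t^-(x)]\in[\frac13,\frac23]$, and the two indicators differ with probability $\eta$. At other times they are equal.

Define random sets by $\mathcal X_0=\{0\}$, $\mathcal T_T=\{y\}$ and

$$\mathcal X_t=\{x+I_t^\pm(x):x\in\mathcal X_{t-1}\},\qquad\mathcal T_{t-1}=\{x-I_t^\pm(x):x\in\mathcal T_t\},$$

where both signs are included. For every $S$, we have $X_t^S\in\mathcal X_t$ and $\tau_t^S\in\mathcal T_t$. We claim that

$$E|\mathcal X_t|\le2,\qquad E|\mathcal T_t|\le2. \tag{12}$$

The number of consecutive pairs in $\mathcal X_t$ is $|\mathcal X_t|-1$. Steps are 0 or 1, so they preserve order weakly. Each consecutive pair of $\mathcal X_t$ therefore arises in one of two ways:

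- It is *born* at time $t$, as the two distinct images of one point of $\mathcal X_{t-1}$.
- It equals $(x+I_t^+(x),\,x'+I_t^-(x'))$ for a consecutive pair $x<x'$ of $\mathcal X_{t-1}$.

Follow each pair from its birth by the second rule. Then $|\mathcal X_t|-1$ is at most the number of born pairs whose gap has stayed positive through time $t$.

A pair born at time $s$ has gap 1. While the gap is positive, its two ends use different sites. Given the past, its increment at time $j$ is thus stochastically at most $\zeta_j$, the difference of two independent copies of $I_j^-(0)$. Take the $\zeta_j$ independent. They are symmetric and take values in $\{-1,0,1\}$. By the reflection principle, the probability that the gap stays positive through time $t$ is at most

$$P\big[\zeta_{s+1}+\dots+\zeta_t\in\{0,1\}\big]\le\frac{C_2}{\sqrt{n(s,t)+1}} .$$

Here $n(s,t)$ counts the active times in $(s,t]$, and $C_2$ is absolute. The last inequality follows by Fourier inversion, since at an active time the characteristic function of $\zeta_j$ lies between $0$ and $1-\frac89\sin^2(\omega/2)$.

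Births occur only at active times, and the expected number at such a time $s$ is $\eta E|\mathcal X_{s-1}|$. Therefore

$$E|\mathcal X_t|\le1+\sum_{s\le t,\ s\text{ active}}\frac{C_2\,\eta\,E|\mathcal X_{s-1}|}{\sqrt{n(s,t)+1}} .$$

Distinct active times $s$ give distinct values of $n(s,t)$. If (12) holds at earlier times, the right side is thus at most $1+4C_2\eta\sqrt T$. This is at most 2 when $K_0$ is large, which proves the first half of (12) by induction. The second half follows by reversing time and reflecting space.

The values $\theta_{t,x}$ have a law invariant under shifts in $x$, and $y$ is independent of them and uniform on $2R+1$ values. Hence, for each $x$,

$$P[x\in\mathcal T_t]\le\frac{E|\mathcal T_t|}{2R+1}\le\frac{20}{\sqrt T}.$$

By (5), a relevant cell at $(t,x)$ must contain $v_t$, and requires $x\in\mathcal X_{t-1}$ and $x\in\mathcal T_t$. The set $\mathcal X_{t-1}$, the value $\theta_{t,x}$ and the set $\mathcal T_t$ are independent. The expected number of relevant cells is therefore at most

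$$\sum_{t=1}^T\sum_xP[x\in\mathcal X_{t-1}]\cdot\eta\cdot\frac{20}{\sqrt T}\le40\eta\sqrt T.\qquad\square$$
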